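# A Zero-One Law for Sketching Multi-way Counts over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each row of a data matrix with $D$ columns is compressed separately, using shared randomness. From the sketches of $m$ rows we want the number of columns that a given predicate accepts. For every fixed $m$ and every fixed finite alphabet, we determine which of these counts can be estimated to small relative error from small sketches. The answer depends on the subgroup that the rejected columns generate in a product of free groups. If this subgroup contains no accepted column, then $O(\epsilon^{-2}\log(2/\epsilon)\log D)$ bits per row give a $1\pm\epsilon$ estimate, and one sketch serves all such predicates. Otherwise every sketching method, linear or not, needs $D^{\Omega(1)}$ bits in the worst case even to tell a count of zero from a count of one. The condition is decidable.

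**Keywords:** Sketches, Multi-way Associations, Simultaneous Communication, Mal'tsev Extensions

## 1. Introduction

Databases and search engines often store a short sketch of each row of a large matrix and answer queries from the sketches alone. Many sketches target one statistic, such as the size of a union (Flajolet and Martin, 1985), resemblance (Broder, 1997), or Hamming distance (Kushilevitz et al., 2000). Li, Church and Hastie (2006) sought a general-purpose sketch, which would also handle statistics of more than two rows. Their method recovers a random sample of columns from the sketches and estimates the joint histogram from it.

A sample says little about a rare event. Some rare events can nevertheless be counted: hashing detects a single disagreement between two long rows. Others cannot: detecting a single common element of two sets takes a linear number of bits (Razborov, 1992). This leaves two questions.

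- *Which multi-way counts can be estimated from small sketches, on all inputs?*
- *Can one sketch estimate all of them?*

Let the data matrix have rows $u_1,\dots,u_n\in\Sigma^D$, where $\Sigma$ is a finite alphabet, as in boolean or binned data. A *query* is a predicate $\phi:\Sigma^m\to\{0,1\}$ applied to $m$ of the rows, say the first $m$. Its *count* is

$$a=\#\{j:\ \phi(u_{1,j},\dots,u_{m,j})=1\}.$$

Associations, unions, Hamming distances and all sums of cells of a joint histogram have this form.

### 1.1 Closed Queries

Let $R=\phi^{-1}(0)$, and let $F(\Sigma)$ be the free group on $\Sigma$. A column is an element of $F(\Sigma)^m$, so $R$ generates a subgroup $\langle R\rangle$. We call $R$, and the query, **closed** if

$$\langle R\rangle\cap\Sigma^m=R.$$

For example, "the entries are not all equal" is closed. The two-way association is not, because $(1,0)(0,0)^{-1}(0,1)=(1,1)$, where $0$ and $1$ are free generators.

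### 1.2 Our Result, A Brief Introduction

**Theorem 1.** *Fix a finite alphabet $\Sigma$ and an integer $m\ge1$. Constants may depend on both, and shared randomness is free.*

*(a) For $D\ge2$ and $0<\epsilon<1$, there is one sketch of $O(\epsilon^{-2}\log(2/\epsilon)\log D)$ bits per row with the following property. For every closed query and any $m$ rows, it gives an estimate $\hat a$ with $|\hat a-a|\le\epsilon a$ with probability at least $0.9$. To decide whether $a=0$ with this probability, $O(1)$ bits suffice.*

*(b) For every query that is not closed there is $\delta>0$ such that, for all large $D$, any sketching scheme that distinguishes $a=0$ from $a=1$ with probability at least $2/3$ on all inputs needs $D^\delta$ bits. This remains true when the marginal histograms are known.*

*(c) Whether a query is closed is decidable.*

The same condition governs constant-factor approximation of sums $\sum_j g(u_{1,j},\dots,u_{m,j})$ with a fixed $g\ge0$. Such a sum is within constant factors of the count for the predicate $g>0$.

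The sketch in (a) samples columns and stores the *ordered product* of the sampled entries in a finite nilpotent group. For (b), we show that the outputs of any small sketch can be coupled so that they obey the cancellation laws of a group. A column in $\langle R\rangle$ then looks the same as a column in $R$.

### 1.3 Paper Organization

Section 2 gives the model and the finite group. Section 3 proves (a), and Section 4 proves (b). Section 5 compares the result with earlier work. The longer proofs are in the appendices.

## 2. Theoretical Framework

### 2.1 Sketching Schemes

A *$\kappa$-bit scheme* draws a seed independently of the data. The seed determines maps $f_1,\dots,f_m:\Sigma^D\to\{0,1\}^\kappa$. A decoder sees the seed and $f_1(u_1),\dots,f_m(u_m)$.

In the lower bound, these maps are arbitrary and may depend on the query. In the upper bound, they are all equal and do not depend on the query.

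### 2.2 One Finite Group Suffices

Closedness is defined in an infinite group, while a sketch needs a finite one. Write $\gamma_1G=G$ and $\gamma_{c+1}G=[\gamma_cG,G]$ for the lower central series.

**Theorem 2.** *Let $R\subseteq\Sigma^m$ and $y\in\Sigma^m$. If $y\in\langle R\rangle\cdot(\gamma_cF(\Sigma))^m$ for every $c$, then $y\in\langle R\rangle$.*

The proof is in Appendices B and C.

Let $G_{c,e}$ be the quotient of $F(\Sigma)$ by $\gamma_cF(\Sigma)$ and all $e$-th powers. It is finite and nilpotent. Every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index (Mal'cev, 1958). So if $y\notin\langle R\rangle$, Theorem 2 shows that $y$ remains outside the subgroup generated by $R$ in some $G_{c,e}^m$.

There are finitely many pairs $(R,y)$. Taking the largest $c$ and a common multiple of the exponents gives the following.

**Corollary 3.** *There is a finite nilpotent quotient $G$ of $F(\Sigma)$ such that, for every closed $R\subseteq\Sigma^m$, the subgroup $H_R\le G^m$ generated by $R$ contains no column outside $R$.*

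This also proves Theorem 1(c). For each $y\notin R$, enumerate in parallel the elements of $\langle R\rangle$ and the groups $G_{c,e}$. One search finds $y$, or the other separates it from $R$.

## 3. One Sketch for All Closed Queries

### 3.1 Construction

For a set $S$ of columns, let $\Pi_S(u)\in G$ be the product of the entries $u_j$, $j\in S$, in increasing order of $j$. The tuple $(\Pi_S(u_1),\dots,\Pi_S(u_m))$ is the product of those columns in $G^m$.

Let $S'$ be a uniformly random subset of $S$. If no column of $S$ is accepted, the product over $S'$ lies in $H_R$. Otherwise it lies outside $H_R$ with probability at least $1/2$.

To see this, let $y$ be the last accepted column, and condition on the product $g$ of the chosen columns before it. By Corollary 3, at most one of $g$ and $gy$ lies in $H_R$. The later factors lie in $H_R$ and do not affect membership. This is the random subproduct argument (Babai et al., 1995). Four repetitions with $S=[D]$ give the constant-size test for $a=0$.

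For estimation, put $\eta=\epsilon/100$, $k=\lceil10/\eta^2\rceil$ and $\tau=\lceil\log_2(1/\eta)\rceil$. At each level $\ell=1,\dots,\lceil\log_2D\rceil+1$:

- Draw $k$ independent samples $S$, each containing every column independently with probability $2^{-\ell}$.
- Draw $\tau$ independent uniform subsets $S'$ of each sample.
- Store $\Pi_{S'}(u)$ for each of them.

The size is as stated in Theorem 1(a).

### 3.2 Estimations

Flag a sample if one of its $\tau$ products lies outside $H_R$. Let $\hat p_\ell$ be the fraction of flagged samples at level $\ell$. At the largest level with $\hat p_\ell\ge1/8$, report

$$\hat a=\frac{\ln(1-\hat p_\ell)}{\ln(1-2^{-\ell})}.$$

Report $0$ if there is no such level, and $D$ if $\hat p_\ell=1$.

If $a=0$, nothing is flagged. Let $a\ge1$ and $p_\ell=1-(1-2^{-\ell})^a$. Then

$$p_\ell-\eta\le \mathrm E(\hat p_\ell)\le p_\ell,\qquad \mathrm{Var}(\hat p_\ell)\le p_\ell/k.$$

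For $\ell_0=\lceil\log_2a\rceil+1$ we have $p_{\ell_0}\ge1-e^{-1/4}>0.22$, and $p_\ell\le2^{\ell_0-\ell-1}$ for $\ell\ge\ell_0$. By Chebyshev's inequality and a union bound, $|\hat p_\ell-p_\ell|\le2\eta$ for all $\ell\ge\ell_0$, except with probability at most $1/(k\eta^2)\le0.1$.

On that event the selected level is at least $\ell_0$. It has $p_\ell\ge0.105$ and $\max(p_\ell,\hat p_\ell)\le0.52$. Hence

$$\Big|\frac{\hat a}{a}-1\Big|=\frac{|\ln(1-\hat p_\ell)-\ln(1-p_\ell)|}{|\ln(1-p_\ell)|}\le\frac{2\eta}{0.48\cdot0.105}<\epsilon.$$

This proves Theorem 1(a).

### 3.3 Sparse Data

Suppose we only ask closed queries that reject the all-zero column. We may then replace each letter $b$ by $b\,0^{-1}\in G$, which does not change whether a column lies in $H_R$. Zeros now contribute the identity, so the sketch is computed from the non-zero entries alone.

## 4. A Polynomial Lower Bound for All Other Queries

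Suppose an accepted column $y$ is a product of rejected columns and their inverses. We will give this product a simulated tuple of sketches, distributed almost like the sketches of a random input with count zero. Cancellation will force it to equal the true sketches of an input containing $y$.

All distances between distributions are in total variation.

### 4.1 Realizable Systems

Let $\mathcal V$ be a finite nonempty set of *variables*. A *pattern* is a map $\chi:\mathcal V\to\Sigma$, applied to words letter by letter. A *system* consists of a finite set of *terms*, which includes $\mathcal V$, and *rules* of the form "$t=t'$ on $Z$", where $Z$ is a set of patterns.

A *$K$-instance of length $\nu$* is a set $V$ of at most $K$ nodes. Each node $v$ has a pattern $\chi_v$ and a function $f_v:\Sigma^\nu\to\{0,1\}^K$. A *labeling* is a map $V\to\{0,1\}^K$. A word $\omega\in\mathcal V^\nu$ produces the labeling

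$$f(\omega)=\big(f_v(\chi_v(\omega))\big)_{v\in V}.$$

We write $\omega[j\to\alpha]$ for $\omega$ with its $j$-th letter replaced by $\alpha$.

A system is **realizable** if there is a constant $b$ for which the following holds. For every integer $K\ge2$ there are a length $\nu\le K^b$, a distribution $\mu$ on $\mathcal V^\nu$, and a distribution $\lambda$ on $\mathcal V^\nu\times[\nu]$. Every $K$-instance of length $\nu$ then admits jointly distributed $(\omega,j)\sim\lambda$ and labelings $\psi_t$, one for each term, such that:

- **(R1)** $\psi_\alpha=f(\omega[j\to\alpha])$ for every variable $\alpha$.
- **(R2)** $\psi_t(v)=\psi_{t'}(v)$ whenever "$t=t'$ on $Z$" is a rule and $\chi_v\in Z$.
- **(R3)** The law of each $\psi_t$ is within $1/K$ of $f(\mu)$.

The distributions $\mu$ and $\lambda$ do not depend on the instance. Rules that follow from others by transitivity may be added freely.

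### 4.2 Gluing and Cancellation

For $\rho:\mathcal V\to\mathcal V$, let $\mathrm{Fix}(\rho)=\{\chi:\chi\circ\rho=\chi\}$. The next lemma is the only step that uses the shortness of the labels.

**Lemma 4 (Gluing).** *Suppose that $t_0=t_1$ on $\{\chi\circ\rho:\chi\in Z\}$ in a realizable system. The system remains realizable after adding a new term $t$ with the rules*

$$t=t_0\ \text{ on } Z,\qquad t=t_1\ \text{ on }\mathrm{Fix}(\rho).$$

Appendix A gives the proof.

For words over $\Sigma$, write $w\sim w'$ if they are equal in the group generated by $\Sigma$ subject to each letter having square $1$. A word without equal adjacent letters is the unique shortest word in its class.

Let $\mathcal S(\mathcal V,\ell)$ be the system whose terms are the words over $\mathcal V$ of odd length at most $\ell$, with the rules

$$w=w'\quad\text{on}\quad\{\chi:\chi(w)\sim\chi(w')\}.\tag{1}$$

**Proposition 5.** *$\mathcal S(\mathcal V,\ell)$ is realizable for every $\mathcal V$ and every odd $\ell$.*

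*Proof.* For $\ell=1$, take $\nu=|\mathcal V|K^2$, let $\mu$ and $\lambda$ be uniform, and define the labelings by (R1). Then (R2) holds. The likelihood ratio of $\omega[j\to\alpha]$ with respect to $\mu$ has variance $(|\mathcal V|-1)/\nu$, which gives (R3).

Let $\ell\ge3$, and list the words of length $\ell$ over $\mathcal V$ as $w_1,\dots,w_N$. Form $\mathcal V^+$ by adding $N\ell$ new variables, arranged into words $\hat w_1,\dots,\hat w_N$ of length $\ell$ in which no variable is used twice. Start from $\mathcal S(\mathcal V^+,\ell-2)$. We add the words $\hat w_s$ in order, maintaining (1) for all words present.

Write $\hat w_s=\alpha_1\cdots\alpha_\ell$. List pairs $(\rho_h,c_h)$ in the following order.

- For $h=1,\dots,\ell-1$, the map $\rho_h$ sends $\alpha_{h+1}$ to $\alpha_h$. The word $c_h$ is $\hat w_s$ with $\alpha_h\alpha_{h+1}$ deleted.
- For each $q<s$, the next map $\rho_h$ sends the letters of $\hat w_q$ to the corresponding letters of $\hat w_s$. The word $c_h$ is $\hat w_q$.

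All other variables are fixed. Put $Z_h=\mathrm{Fix}(\rho_h)$. On $Z_h$ we have $\chi(c_h)\sim\chi(\hat w_s)$. So $c_g=c_h$ on $Z_g\cap Z_h$, by (1).

If $g<h$, then $\rho_h$ moves no variable in the equations that define $Z_g$. It is also idempotent. Thus

$$\chi\in Z_g\quad\Longrightarrow\quad\chi\circ\rho_h\in Z_g\cap Z_h.\tag{2}$$

We now build a term that equals $c_h$ on $Z_h$ for every $h$, starting from $c_1$. Suppose $t_0$ equals $c_g$ on $Z_g$ for all $g<h$. By (2), Lemma 4 applies with $t_1=c_h$, $\rho=\rho_h$ and $Z=\bigcup_{g<h}Z_g$. It gives a term with the same property for all $g\le h$. Name the last term $\hat w_s$ and discard the auxiliary ones.

To check (1), suppose $\chi(\hat w_s)\sim\chi(w')$ for a word $w'$ already present. Either $\chi(\hat w_s)$ has equal adjacent letters, or $\chi(\hat w_s)=\chi(w')$ and $w'$ is an earlier $\hat w_q$. In both cases $\chi$ lies in some $Z_h$. At this pattern $\hat w_s=c_h=w'$.

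Finally, let $\theta:\mathcal V^+\to\mathcal V$ fix $\mathcal V$ and send each $\hat w_s$ to $w_s$. Given an instance over $\mathcal V$, use the patterns $\chi_v\circ\theta$, and push $\mu$ and $\lambda$ forward by $\theta$. ∎

### 4.3 Proof of Theorem 1(b)

Let $y=x^{(1)\,\pm1}\cdots x^{(\ell)\,\pm1}$ be a column outside $R$, with all $x^{(h)}\in R$. The exponents sum to $1$, so $\ell$ is odd. Take $\mathcal V=R$ and the word $w=x^{(1)}\cdots x^{(\ell)}$. Give node $i\in[m]$ the pattern $\chi_i(x)=x_i$. Then $\chi_i(w)\sim y_i$.

Suppose a $\kappa$-bit scheme succeeds. Let $K=\max(\kappa,m,4)$, and let $b$ be the constant for $\mathcal S(R,\ell)$. Assume $D\ge K^b$. Fill all columns after the first $\nu$ with a fixed element of $R$. Each seed now defines a $K$-instance.

For each $i$, choose $\alpha\in R$ with $\alpha_i=y_i$. By (R2), $\psi_w(i)=\psi_\alpha(i)$. By (R1), this is the sketch of row $i$ of the matrix $\omega[j\to y]$. So $\psi_w$ is the tuple of sketches of an input with count $1$.

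By (R3), its law is within $1/4$ of that of the sketches of an input drawn from $\mu$, which has count $0$. Neither input distribution depends on the seed. The decoder's acceptance probabilities therefore differ by at most $1/4$, although they must differ by at least $1/3$.

Hence $D<K^b$, and $\kappa>D^{1/b}$ for large $D$. The margins add only $O(\log D)$ bits to each sketch, so any $\delta<1/b$ works when they are known. ∎

**Historical note.** The successive corrections in Proposition 5 follow Moore's proof that simplicial groups are Kan complexes (see Goerss and Jardine, 1999). The rules (1) are the *Catalan identities*, which Brakensiek et al. (2025) derived from a Mal'tsev operation. An arbitrary sketch comes with no such operation, and Lemma 4 takes its place.

## 5. Theoretical Comparisons with Earlier Work

**Particular statistics.** Pagh et al. (2014) give nearly tight bounds for multi-way intersections. Braverman and Ostrovsky (2010) give a zero-one law for sums over one frequency vector in a stream. Our estimator uses the geometric sampling rates of Flajolet and Martin (1985) and Kushilevitz et al. (2000). Theorem 1(b) concerns rare events, so it is consistent with the accuracy of sampling when the count is large (Li et al., 2006).

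**Two rows.** Permutation-invariant communication problems for two parties are understood up to polynomial and logarithmic losses, for boolean data (Ghazi et al., 2016; Guan et al., 2024) and for fixed alphabets (Huang and Ye, 2026).

Lower bounds for more parties are usually obtained by splitting them into two groups (see Draisma et al., 2009). That method cannot give Theorem 1(b). Take the query $x_1x_2\ne x_3$ over a finite non-abelian group with identity $e$. For every split, deciding $a=0$ is an equality test. However, after the generator $e$ is set to $1$,

$$(g,h,hg)=(h,g,hg)\,(e,g,g)^{-1}(h,e,h)^{-1}(e,h,h)\,(g,e,g),$$

where $hg$ is a single letter. Setting a column of $R$ to $1$ does not affect membership in $\langle R\rangle$ (Appendix B.2). So this query is not closed.

**Algebraic structure.** Linear structure has been used in distributed coding since Körner and Marton (1979). Abelian embeddings also underlie recent inverse theorems for multi-way correlations (Minzer, 2026). They do not suffice here. Closed relations need not have abelian embeddings when $m=6$ (Brakensiek et al., 2025), or even when $m=4$, although they do when $m\le3$ (Brakensiek et al., 2026).

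Those two papers study Mal'tsev extensions of constraints, introduced by Lagerkvist and Wahlström (2020). The first shows that a relation with a possibly infinite Mal'tsev extension is closed, and conjectures that it has a finite one. Our upper bound needs this step, and Corollary 3 supplies it.

## 6. Conclusion

For a fixed alphabet and a fixed number of queried rows, constant relative error for a count takes either $O(\log D)$ bits or $D^{\Omega(1)}$ bits. One sketch, made of ordered products of sampled entries, handles every count of the first kind.

The proof gives a very small exponent $\delta$ and no practical bound on $|G|$. We have not classified $1\pm\epsilon$ approximation of sums with several distinct positive weights, or alphabets that grow with $D$.

## Appendix A. Proof of the Gluing Lemma

We use the information bound for the index problem (cf. Kremer et al., 1999). Let $\sigma_1,\dots,\sigma_N$ be independent, and let $Y$ carry at most $h$ bits of information about them jointly. By the chain rule and Pinsker's inequality, the distance of $(\sigma_i,Y)$ from the product of its marginals is at most $\sqrt{h/N}$, on average over $i$.

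**The distributions.** Given $K$, set

$$L=16K^4,\qquad B=256K^4L,\qquad K'=KL,\qquad \eta=\frac1{8K}.$$

Let $(\nu',\mu',\lambda')$ realize the old system with parameter $K'$. Put $\nu=B\nu'$, which is polynomial in $K$.

A sample of $\mu$ consists of $B$ independent blocks. Each is drawn from $\mu'$ and then, with probability $1/2$, replaced by its image under $\rho$. For $\lambda$, take a sample of $\mu$ and an independent $(\omega',j')\sim\lambda'$. Replace a uniformly chosen block by $\omega'$, and mark position $j'$ in that block.

**A larger instance.** Fix a $K$-instance and put $P=f(\mu)$. Let

$$U=\{v:\chi_v\in\mathrm{Fix}(\rho)\},\qquad J=\{v\notin U:\chi_v\in Z\}.$$

Let $V'$ consist of $L$ copies of $V$ identified along $U$, and write $v^c$ for $v$ in copy $c$. A vector $\sigma\in\{0,1\}^L$ gives $v^c$ the pattern $\chi_v\circ\rho^{\sigma_c}$. This is well defined on $U$.

Draw independently $\sigma^1,\dots,\sigma^B$ uniform in $\{0,1\}^L$, words $\omega^1,\dots,\omega^B\sim\mu'$, and a uniform $l\in[B]$. Define a labeling of $V'$ by

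$$\Phi(v^c)=f_v\Big(\chi_v\big(\rho^{\sigma^1_c}(\omega^1)\cdots\rho^{\sigma^B_c}(\omega^B)\big)\Big).$$

Its restriction to each copy has law $P$. Put $\sigma=\sigma^l$. Since $\Phi$ has at most $K^2L$ bits, $(\sigma,\Phi)$ is within $\sqrt{K^2L/B}=\eta/2$ of the product of its marginals.

Condition on everything except $\omega^l$. As a function of $\omega^l$, the labeling $\Phi$ is that of a $K'$-instance on $V'$, with the patterns given by $\sigma$. Apply the old realization to obtain $(\omega',j')$ and labelings $\psi'_s$ for the old terms $s$. For this purpose labels are padded to $K'$ bits, and afterwards they are truncated to $K$ bits. Since $1/K'\le\eta/2$,

$$\mathrm{law}(\sigma,\psi'_s)\ \text{ is within }\eta\text{ of }\ \mathrm{law}(\sigma)\otimes\mathrm{law}(\Phi).\tag{3}$$

**The old terms.** Draw an independent uniform $c\in[L]$. By (3), conditionally on either value of $\sigma_c$, the restriction of $\psi'_s$ to copy $c$ is within $2\eta$ of $P$.

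Our final probability space is this one, conditioned on $\sigma_c=0$. Let $\psi_s$ be the restriction of $\psi'_s$ to copy $c$. That copy has the original patterns, so the old rules hold. Its word, with $\omega'$ in block $l$ and $j'$ marked, has law $\lambda$. Thus (R1)–(R3) hold for the old terms.

**The new term.** Before conditioning on $\sigma_c$, let $E$ be the restriction of $\psi'_{t_1}$ to $U$. It has at most $K^2$ bits. Define a partial labeling $\xi$ of $V$ by

$$\xi(v)=\psi'_{t_0}(v^c)\quad(v\in J),\qquad \xi(v)=E(v)\quad(v\in U).$$

By (3), we may couple $\psi'_{t_0}$, before drawing $c$, with a labeling $\psi^*$ that is independent of $\sigma$ and differs from $\psi'_{t_0}$ with probability at most $\eta$. Then $I(\sigma;\psi^*,E)\le K^2$.

By the index bound, the laws of $(c,\psi^*,E)$ given $\sigma_c=0$ and given $\sigma_c=1$ are within $2K/\sqrt L=1/(2K)$. The two conditional laws of $\xi$ are therefore within $2\eta+1/(2K)$.

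If $\sigma_c=1$, then for $v\in J$ the node $v^c$ has pattern $\chi_v\circ\rho$, on which $t_0=t_1$. In that case $\xi$ is the restriction of $\psi'_{t_1}$ to $J\cup U$ in copy $c$. Its conditional law is within $2\eta$ of the marginal of $P$ on $J\cup U$.

It follows that, given $\sigma_c=0$, the law of $\xi$ is within $4\eta+1/(2K)=1/K$ of that marginal. Extend $\xi$ to a labeling $\psi_t$ of $V$ by sampling from $P$ conditionally on $\xi$. Extend arbitrarily if $\xi$ has probability zero under $P$. Then (R3) holds for $t$.

By construction, $\psi_t=\psi_{t_1}$ on $U$ and $\psi_t=\psi_{t_0}$ on $J$. If $v\in U$ and $\chi_v\in Z$, then $\chi_v=\chi_v\circ\rho$, so $\psi_{t_0}(v)=\psi_{t_1}(v)$. Both new rules hold. ∎

## Appendix B. Proof of Theorem 2

### B.1 Algebraic Tools

The *Magnus expansion* of a free group sends each basis element $z$ to $1+z$ in the completed tensor algebra on the abelianization. An element lies in $\gamma_d$ exactly when its expansion has no terms of degrees $1,\dots,d-1$. The degree-$d$ term, which we call the *leading term*, defines a homomorphism on $\gamma_d$ with kernel $\gamma_{d+1}$. A homomorphism of free groups acts on leading terms through its abelianization (Magnus et al., 1966, Chapter 5).

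Let $\varepsilon_1,\dots,\varepsilon_r$ be commuting idempotent endomorphisms of a group. An element is *Brunnian* if every $\varepsilon_j$ sends it to the identity. We use the following fact.

$(*)$ *Brunnian elements lift along surjective homomorphisms that commute with the $\varepsilon_j$.*

Indeed, take any lift $g$ and replace it by $g\,\varepsilon_j(g)^{-1}$ for $j=1,\dots,r$ in turn.

Let $C$ be a free group with normal subgroups $M_1,\dots,M_r$, where $r\ge1$ and repetitions are allowed. Form the free product

$$\tilde C=C*M_1*\cdots*M_r.$$

Let $\nabla:\tilde C\to C$ be the inclusion on each factor. Let $\varepsilon_j$ kill the factor $M_j$ and fix the others. Put $J_j=\ker(\mathbb ZC\to\mathbb Z[C/M_j])$. Each $\mathbb ZC/J_j^s$ is free abelian, because $M_j$ is free.

**Lemma 6.** *Let $s=2^r$.*

*(i) Every element of $\bigcap_j\gamma_sM_j$ is the image under $\nabla$ of a Brunnian element of $\tilde C$.*

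*(ii) Let $\Psi$ be any functor from free abelian groups to abelian groups. If $\xi\in\Psi(\mathbb ZC)$ maps to zero in every $\Psi(\mathbb ZC/J_j^s)$, then $\xi$ is the image under $\nabla$ of a Brunnian element of $\Psi(\mathbb Z\tilde C)$.*

Appendix C gives the proof.

### B.2 Reduction to a Connected Relation

We induct on $m$. Join two columns of $R$ if they agree in some coordinate.

The hypothesis with $c=2$ gives integers $n_x$ such that $\sum_{x\in R}n_x[x_i]=[y_i]$ in $\mathbb Z\Sigma$ for every $i$. So $y_i$ occurs in coordinate $i$ of exactly one connected component. The sum of the $n_x$ is $1$ on that component and $0$ on the others. Hence it is the same component $X$ for all $i$.

Fix $x^0\in X$. Let $F$ be the free group on $X$ with $x^0$ set to $1$. Let $F_i$ be the free group on $X_i=\{x_i:x\in X\}$ with $x^0_i$ set to $1$. Let $p_i:F\to F_i$ send $x$ to $x_i$, and define the errors

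$$e_i(w)=y_i^{-1}p_i(w).$$

It suffices to find $w\in F$ with all errors equal to $1$. Substituting $x(x^0)^{-1}$ for each $x$ then shows that $y(x^0)^{-1}\in\langle R\rangle$.

In coordinate $i$, kill $x_i^0$ and all letters outside $X_i$. The hypothesis of the theorem and the induction hypothesis give:

- **(H1)** For every $k$, some $w\in F$ has $e_i(w)\in\gamma_kF_i$ for all $i$.
- **(H2)** For every nonempty proper $S\subset[m]$, some $h_S\in F$ has $p_i(h_S)=y_i$ for all $i\in S$.

For nonempty $T\subseteq[m]$, put $N_T=\prod_{i\in T}\ker p_i$. Connectedness gives $N_{[m]}=F$.

Let $\mathcal U$ be an upward-closed family of nonempty subsets of $[m]$ that contains $[m]$. Call $w$ *$k$-accurate for $\mathcal U$* if

$$e_i(w)\in\gamma_k(p_iN_T)\qquad\text{for all } i\in[m],\ T\in\mathcal U.$$

We show by induction on $|\mathcal U|$ that such elements exist for every $k$. The case $\mathcal U=\{[m]\}$ is (H1). The family of all nonempty sets proves the theorem, since $p_iN_{\{i\}}=1$.

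### B.3 Adding One Set

Assume the statement for $\mathcal U$. Let $S\notin\mathcal U$ be nonempty, with all its strict supersets in $\mathcal U$. Write $N=N_S$. From now on, accuracy refers to $\mathcal U$.

**Claim.** *For all $d,k\ge1$, some $k$-accurate $w$ has $e_i(w)\in\gamma_d(p_iN)$ for every $i\in S$.*

The claim with $d=k$ completes the step to $\mathcal U\cup\{S\}$, because $p_iN=p_iN_{S\cup\{i\}}$ for $i\notin S$.

**Coordinates.** Consider the equivalence relation on $X$ generated by agreement in a coordinate of $S$. The group $C=F/N$ is free on the classes, with the class of $x^0$ set to $1$. Let $x^*$ be a chosen representative of the class of $x$, with $x^0$ representing its own class. Then

$$F=C*F(Z),\qquad F_i=C*F(Z_i)\quad(i\in S).$$

Here $Z$ consists of the nontrivial elements $x(x^*)^{-1}$, and $Z_i$ consists of the nontrivial elements $x_i(x_i^*)^{-1}$. The map $p_i$ fixes $C$ and sends $Z$ into $Z_i\cup\{1\}$.

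For a set $\Lambda$, let $W(\Lambda)$ and $W_i(\Lambda)$ be the free groups on $\Lambda\times Z$ and $\Lambda\times Z_i$, with the induced maps $p_i$. When $\Lambda$ is a group, identify $(g,z)$ with $gzg^{-1}$. Then $W(\Lambda)$ is the kernel of $\Lambda*F(Z)\to\Lambda$, and likewise for $W_i$. In particular, $N=W(C)$ and $p_iN=W_i(C)$.

**Corrections that preserve accuracy.** Fix $k$. Let $M_1,\dots,M_r$ list the images in $C$ of the groups $N_T$, $T\in\mathcal U$, each $k$ times. Put $s=2^r$. Since each $M_j$ is free, there is a homomorphism

$$\theta:\tilde C*F(Z)\to F$$

that fixes $C*F(Z)$ and lifts each factor $M_j$ into its $N_T$.

This map sends Brunnian elements into $\gamma_kN_T$ for every $T\in\mathcal U$. To see this, let $Q$ be the normal closure of the $k$ factors belonging to $T$. It contains every Brunnian element. It is the free product of the conjugates of those $k$ factors by elements of the product of the remaining factors.

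Thus $Q$ has a basis in $k$ colors, and the corresponding $\varepsilon_j$ kills color $j$ and fixes the other colors. Every nonconstant monomial in the Magnus expansion of a Brunnian element must contain all $k$ colors. The element therefore lies in $\gamma_kQ$, and $\theta(Q)\subseteq N_T$.

Consequently, if $w$ is $k$-accurate and $\tilde g$ is Brunnian, then $w\,\theta(\tilde g)^{-1}$ is $k$-accurate. We now prove the claim by induction on $d$, for all $k$ at once.

**The case $d=1$.** Take an $s$-accurate $w$, and note that $s\ge k$. The image of $h_S^{-1}w$ in $C$ equals that of $e_i(w)$ for any $i\in S$. So it lies in every $\gamma_sM_j$. By Lemma 6(i), it equals $\nabla\tilde g$ for a Brunnian $\tilde g$. Then $w\,\theta(\tilde g)^{-1}$ has errors in $p_iN$ for all $i\in S$.

**From $d$ to $d+1$.** Define

$$W^{(d)}(\Lambda)=\{g\in W(\Lambda):\ p_i(g)\in\gamma_dW_i(\Lambda)\text{ for all }i\in S\}.$$

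Leading terms give a homomorphism

$$W^{(d)}(\Lambda)\longrightarrow\bigoplus_{i\in S}(\mathbb Z\Lambda\otimes\mathbb ZZ_i)^{\otimes d}.$$

Call its image $\Psi(\mathbb Z\Lambda)$.

Every linear map $\mathbb Z\Lambda\to\mathbb Z\Lambda'$ lifts to a homomorphism $F(\Lambda)\to F(\Lambda')$. The groups $W(\Lambda)$ and $W_i(\Lambda)$ are free products of copies of $F(\Lambda)$, so this lift induces maps that commute with the $p_i$. Hence every linear map carries $\Psi(\mathbb Z\Lambda)$ into $\Psi(\mathbb Z\Lambda')$. Thus $\Psi$ is a functor on free abelian groups.

By induction, take an $s'$-accurate $w$ with $e_i(w)\in\gamma_d(p_iN)$ for $i\in S$. The number $s'\ge k$ is chosen below. Then $h_S^{-1}w\in W^{(d)}(C)$. Let $\xi=(\xi_i)\in\Psi(\mathbb ZC)$ be its image.

We check the hypothesis of Lemma 6(ii). Fix $i\in S$ and $j\in[r]$, and consider the truncated tensor algebra

$$\mathbb T=\bigoplus_{t=0}^d\big((\mathbb ZC/J_j^s)\otimes\mathbb ZZ_i\big)^{\otimes t}.$$

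Let $C$ act by the algebra automorphisms induced by left multiplication on $\mathbb ZC$. Let $z\in Z_i$ act by left multiplication by $1+1\otimes z$. This defines an action of $F_i$, in which $gzg^{-1}$ multiplies by $1+g\otimes z$. So $e_i(w)$ sends $1$ to $1$ plus the image of $\xi_i$.

Filter $\mathbb T$ by degree, and then by the total power of $J_j$. The length of this filtration is bounded in terms of $d$ and $s$. The preimage of $M_j$ in $F_i$ acts trivially on its successive quotients. Hence $\gamma_{s'}$ of that preimage acts trivially on $\mathbb T$ once $s'$ exceeds the length. The preimage contains the corresponding $p_iN_T$, so $e_i(w)$ acts trivially. The image of $\xi_i$ is therefore zero.

By Lemma 6(ii), $\xi$ is the image of a Brunnian $\tilde\xi\in\Psi(\mathbb Z\tilde C)$. By $(*)$, $\tilde\xi$ lifts to a Brunnian $\tilde g\in W^{(d)}(\tilde C)$.

For $i\in S$ we have $p_i\theta=\theta_ip_i$, where $\theta_i:\tilde C*F(Z_i)\to F_i$ fixes $F_i$ and equals $p_i\theta$ on each factor $M_j$. The map $\theta_i$ sends $gzg^{-1}$ to a $W_i(C)$-conjugate of $\nabla(g)z\nabla(g)^{-1}$. So it induces $\nabla\otimes1$ on the abelianization of $W_i(\tilde C)$.

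It follows that $p_i\theta(\tilde g)$ lies in $\gamma_d(p_iN)$ and has leading term $\xi_i$. Hence $w\,\theta(\tilde g)^{-1}$ is $k$-accurate and has errors in $\gamma_{d+1}(p_iN)$ for all $i\in S$. This proves the claim and Theorem 2. ∎

## Appendix C. Proof of Lemma 6

The connection between Brunnian elements, intersections of normal subgroups and homotopy groups is developed by Wu (2001) and by Ellis and Mikhailov (2010). We give a direct argument for the form needed here.

### C.1 Results Used

Simplicial groups are Kan complexes, and their surjections are Kan fibrations (Goerss and Jardine, 1999). Let $\mathcal N$ be a connected simplicial group that is free in each degree. Let $I$ be the augmentation ideal of $\mathbb Z\mathcal N$.

**(F1)** $\pi_n(\gamma_s\mathcal N)=0$ for $n<\log_2s$.

This is the connectivity theorem of Curtis (1965). Freeness in each degree suffices: a weak equivalence between such groups induces one on abelianizations, hence on each $\gamma_d/\gamma_{d+1}$, and hence on $\gamma_s$.

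**(F2)** $\pi_n(I^s)=0$ for $n<s$.

Here $\pi_0I=0$, and $I$ is a free module in each degree, so $I^s=I\otimes_{\mathbb Z\mathcal N}I^{s-1}$. The statement follows by induction from the Künneth spectral sequence (Quillen, 1967, II.6).

**(F3)** Let $q$ be a surjection of degreewise free simplicial abelian groups, with $\pi_n(\ker q)=0$ for $n<s$. For any functor $\Psi$ to abelian groups, $\pi_n(\ker\Psi(q))=0$ for $n\le s-2$.

By the Dold–Kan correspondence, $q$ is homotopy equivalent to a map that is an isomorphism through degree $s$. Functors preserve simplicial homotopies (Dold, 1958). So $\Psi(q)$ is an isomorphism on $\pi_n$ for $n<s$. It is also surjective, because $q$ splits in each degree. The long exact sequence gives the statement.

### C.2 Cubes

Let $Y$ be an $r$-fold simplicial group. For $S\subseteq[r]$, let $Y_S$ be the simplicial group whose $n$-simplices have degree $n$ in the directions of $S$ and degree $0$ in the others. Degeneracies give inclusions $Y_S\subseteq Y_{S'}$ for $S\subseteq S'$.

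On degree $1$ in direction $j$, let $\partial_j^0$ and $\partial_j^1$ be the restrictions to the vertices $0$ and $1$. Let $\varepsilon_j$ be $\partial_j^1$ followed by the degeneracy.

A *cube with corner* $x\in Y_{0,\dots,0}$ is a family of simplicial maps $\varphi_S:(\Delta^1)^S\to Y_S$, one for each $S\subseteq[r]$, such that

$$\varphi_\emptyset=x,\qquad \varphi_S|_{t_j=0}=\varphi_{S\setminus\{j\}},\qquad \varphi_S|_{t_j=1}=1\quad(j\in S).$$

**Lemma 7.** *The corner of a cube equals $\partial_1^0\cdots\partial_r^0$ of a Brunnian element of $Y_{1,\dots,1}$.*

*Proof.* We induct on $r$, the case $r=0$ being trivial. Let $Y'$ be the part of degree $0$ in direction $r$. Let $P$ be the kernel of $\partial_r^1$ on the part of degree $1$, and put $B=\partial_r^0P$. These are $(r-1)$-fold simplicial groups, and $B$ is normal in $Y'$.

All vertex maps in direction $r$ agree modulo $B$. So for $S\subseteq[r-1]$, the quotient map $Y'_S\to(Y'/B)_S$ extends to $Y_{S\cup\{r\}}$. The image of $\varphi_{S\cup\{r\}}$ is then a homotopy from the image of $\varphi_S$ to $1$.

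Lift these homotopies to $Y'_S$, in order of increasing $|S|$. Prescribe the lift to be $\varphi_S$ on $t_r=0$. For $j\in S$, prescribe the earlier lift on $t_j=0$ and the constant $1$ on $t_j=1$. Such a lift exists because the quotient map is a Kan fibration. For $S=\emptyset$ the lift is constant, since $Y'_\emptyset$ is discrete.

At $t_r=1$ we obtain a cube in $B$ with corner $x$. By induction, $x$ comes from a Brunnian element of $B_{1,\dots,1}$. By $(*)$, that element lifts to an element of $P_{1,\dots,1}$ killed by $\varepsilon_1,\dots,\varepsilon_{r-1}$. The definition of $P$ shows that $\varepsilon_r$ kills it too. ∎

A cube exists under the following condition. For nonempty $S$, let $\mathcal D_S\subseteq Y_S$ be simplicial subgroups that increase with $S$, contain $x$, and satisfy $\pi_n\mathcal D_S=0$ for $n<r$. We construct $\varphi_S$ inside $\mathcal D_S$ in order of increasing $|S|$. Its boundary is already prescribed, and it extends because $\pi_{|S|-1}\mathcal D_S=0$.

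### C.3 Completing the Proof

Define an $r$-fold simplicial group $\mathcal G$ as follows. In degree $(n_1,\dots,n_r)$, it is the free product of $C$ with one copy of $M_j$ for each $j$ and each nonconstant monotone map $\{0,\dots,n_j\}\to\{0,1\}$.

Simplicial operators fix $C$ and act on these indices by precomposition. A copy whose index becomes the constant $0$ is included into $C$. A copy whose index becomes the constant $1$ is killed. Thus

$$\mathcal G_{0,\dots,0}=C,\qquad \mathcal G_{1,\dots,1}=\tilde C,\qquad \partial_1^0\cdots\partial_r^0=\nabla,$$

and the $\varepsilon_j$ are those of Appendix B.

We have $\pi_0\mathcal G_S=C/\prod_{j\in S}M_j$. Let $\mathcal N_S$ be the kernel of $\mathcal G_S\to\pi_0\mathcal G_S$. It is connected, is free in each degree, and increases with $S$. It contains the subgroup $M_j$ of $C$ for every $j\in S$.

For (i), take $Y=\mathcal G$ and $\mathcal D_S=\gamma_s\mathcal N_S$. These groups contain the given element, and (F1) gives their connectivity. Lemma 7 applies.

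For (ii), take $Y=\Psi(\mathbb Z\mathcal G)$. Put $\mathcal J_S=\ker(\mathbb Z\mathcal G_S\to\mathbb Z[\pi_0\mathcal G_S])$ and

$$\mathcal D_S=\ker\big(\Psi(\mathbb Z\mathcal G_S)\to\Psi(\mathbb Z\mathcal G_S/\mathcal J_S^s)\big).$$

Choose coset representatives for $\mathcal N_S$ in $C$. They express $\mathbb Z\mathcal G_S$ as a direct sum of copies of $\mathbb Z\mathcal N_S$, and $\mathcal J_S^s$ as the corresponding sum of copies of $I^s$. In particular, the quotient is free abelian in each degree.

By (F2) and (F3), $\pi_n\mathcal D_S=0$ for $n\le2^r-2$, and hence for $n<r$. The groups $\mathcal D_S$ increase with $S$. They contain $\xi$, because $\mathcal J_S$ contains $J_j$ for $j\in S$. Lemma 7 applies again. ∎
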